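# Reliable learning of DNF under every locally smooth distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalai, Kanade and Mansour showed that DNF expressions are positive-reliably learnable with membership queries under the uniform distribution, by a reduction to agnostic learning. We replace the uniform distribution by an arbitrary, unknown *locally smooth* distribution, in which flipping one bit changes the probability of a point by at most a constant factor. We reliably learn $s$-term DNF under all such distributions in time $\mathrm{poly}(n)\,(s/\epsilon)^{O(\sqrt{\log n}+\log\log(s/\epsilon))}$. The hypothesis is itself a DNF, and all queries are close to random examples. For noise-free labels the exponent drops to $O(\log\log(s/\epsilon))$. To our knowledge, the best previous bound for polynomial-size DNF was $n^{O(\log n)}$, even without noise. Under a standard conjecture on sparse parities, agnostically learning a single conjunction over these distributions takes time $n^{\Omega(\log n)}$, so the earlier reduction cannot give our bounds.

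*Keywords:* PAC learning, Reliable learning, DNF, Membership queries

## 1. Introduction

A spam filter that discards legitimate mail does more harm than one that lets some spam through. The positive-reliable model of Kalai, Kanade and Mansour [13] captures this asymmetry. The labels are arbitrary. The learner must make almost no false positive errors, and must recognize almost as many positive examples as the best concept that makes none.

The main theorem of [13] turns an agnostic learner for a class $C$ into a positive-reliable learner for disjunctions of concepts from $C$. Its principal application is a query algorithm for DNF under the uniform distribution. The reduction works for any distribution, but it needs an agnostic learner for conjunctions, and fast ones are known only for distributions with a simple parametric form.

We consider a much larger family, the locally smooth distributions of Awasthi, Feldman and Kanade [4]. It contains bounded product distributions, Ising models of bounded width on any graph, and every distribution whose bits are passed through independent noise of constant rate. It is also closed under arbitrary mixtures. Such a distribution need not have a short description, and our learners know only its smoothness constant. Our results are as follows, with running times stated for $s,1/\epsilon\le\mathrm{poly}(n)$.

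- DNF is positive-reliably learnable under every locally smooth distribution in time $n^{O(\sqrt{\log n})}$. The hypothesis is a DNF with $O(s\log(1/\epsilon))$ terms, and each query is within distance $O(\log n)$ of a random example. Decision trees are fully-reliably learnable in the same time.
- If the labels are given by a DNF, the time is $n^{O(\log\log n)}$, and each query differs from a random example in at most one bit.
- Agnostically learning conjunctions under these distributions, even with queries, is as hard as detecting a noisy parity of logarithmic size.

We do not reach polynomial time for polynomial-size DNF, and on the uniform distribution the algorithm of [13] remains faster. Our time is polynomial when $s/\epsilon\le 2^{O(\sqrt{\log n})}$, or when $s/\epsilon\le n^{O(1/\log\log n)}$ in the noise-free case.

### 1.1. Positive reliability

A term $T$ without false positives is a subcube that avoids the set $N$ of negatively labeled points. We may assume that $T$ has at most $k=O(\log(s/\epsilon))$ literals. The task is to find its variables without trying all $n^k$ possibilities, although $N$ is otherwise arbitrary.

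We enlarge $N$ in stages, each time allowing one more flip among a small random set of coordinates. These coordinates probably miss $T$, so the enlarged sets still avoid $T$. A point that is not absorbed at some stage has few directions leading into the preceding set, say a $1/K$ fraction. On the other hand, on the way from $N$ towards $T$ there is an unabsorbed point at which *every* direction just flipped leads back.

This yields a random set that contains a $1/K$ fraction of the variables, yet catches $v$ variables of $T$ with probability $2^{-O(v)}$. The computation costs about $K^{O(k)}$, and each variable must be caught about $\log_K n$ times to be identified. The two costs balance at $K=2^{\sqrt{\log n}}$.

### 1.2. Related work

Jackson [12] learned noise-free DNF with queries under bounded product distributions. The reliable learner of [13] uses the agnostic decision tree algorithm of Gopalan, Kalai and Klivans [10]. Kalai, Samorodnitsky and Teng [14] and Feldman [8] treat smoothed product distributions. Heidari and Khardon [11] extend both DNF learning and agnostic decision tree learning to difference-bounded tree Bayesian networks. Gheorghiu [9] agnostically learns DNF under the uniform distribution, in time $n^{O(\log n/\log\log n)}$ for $s=1/\epsilon=n$. These methods use an orthonormal basis or a product structure that is not available here.

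Under all locally smooth distributions, Awasthi, Feldman and Kanade [4] learn noise-free sparse polynomials and decision trees of logarithmic depth. Their $n^{O(\log\log n)}$ algorithm for DNF is for the uniform distribution and uses queries at distance $O(\log n)$. For DNF under the whole family, the best bound we know is $n^{O(\log(s/\epsilon))}$, obtained by testing every short term [18,19].

With no assumption on the distribution, queries do not help to learn DNF in polynomial time, under cryptographic assumptions [3]. In that setting Kanade and Thaler [15] give subexponential reliable learners. For noise-free labels, Alman, Nadimpalli, Patel and Servedio learn $s$-term DNF in time $\mathrm{poly}(n)2^{\tilde O(\sqrt s)}$ [2], and DNF whose terms all have the same length in quasi-polynomial time [1].

Several of our ingredients are borrowed. The reweighting of variables follows Clarkson [6], and the final greedy cover is as in [13]. Reading a term off the sensitive coordinates of an example appears in [5]. Lemma 6 adapts the coding lemma of Paturi, Pudlák and Zane [16]. Section 6 adapts Feldman's idea [7] of making queries useless by placing the labels on a sparse random set.

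### 1.3. Organization

Section 3 proves the main theorem, and Section 4 derives full reliability from it. Section 5 treats noise-free labels. Section 6 contains the lower bound for agnostic learning.

## 2. Preliminaries

Let $X=\{0,1\}^n$ with $n\ge2$. Logarithms are to base 2 unless written $\ln$. We write $x\oplus S$ for $x$ with the coordinates in $S$ flipped, and $x\oplus i$ when $S=\{i\}$. The same notation applies to subsets of $X$. A term is identified with the set of points that satisfy it. A *subterm* of $T$ is a conjunction of some of the literals of $T$.

A distribution $\mu$ on $X$ is *$\alpha$-smooth* if $\mu(x)\le\alpha\,\mu(x\oplus i)$ for all $x$ and $i$. Throughout, $\alpha\ge1$ is a constant, on which the $O(\cdot)$ notation may depend. Under such a distribution, each bit takes each value with probability between $\frac1{1+\alpha}$ and $\frac{\alpha}{1+\alpha}$, given the values of any other bits. We use the following consequences freely.

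- We have $0<\mu(x)\le\alpha^{|S|}\mu(x\oplus S)$ for all $x$ and $S$.
- A term $T$ with $j$ literals satisfies $(1+\alpha)^{-j}\le\mu(T)\le(\frac{\alpha}{1+\alpha})^j$.
- Conditioned on such a term, $\mu$ is $\alpha$-smooth on the remaining *free* variables. Rejection sampling draws from it with at most $(1+\alpha)^j$ samples of $\mu$ in expectation.

The target is an arbitrary function $f:X\to[0,1]$, where $f(x)$ is the probability that $x$ is labeled 1. For a classifier $c$, let
$$\mathrm{false}_+(c)=\mathbf E_\mu[c(1-f)],\qquad \mathrm{false}_-(c)=\mathbf E_\mu[(1-c)f],$$
and let $\mathrm{err}(c)$ be their sum. Since $\mu$ has full support, $\mathrm{false}_+(c)=0$ means that $f=1$ wherever $c=1$.

### 2.1. Oracles

We use the two oracles of [13]. The example oracle returns $x\sim\mu$ with a label that is 1 with probability $f(x)$. The membership oracle returns such a label for a point chosen by the learner, independently on each call. A query is *$r$-local* if it is within Hamming distance $r$ of a point returned by the example oracle.

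## 3. Positive reliability

Let $\mathrm{opt}_+$ be the least value of $\mathrm{false}_-(\varphi)$ over DNFs $\varphi$ with at most $s$ terms and $\mathrm{false}_+(\varphi)=0$. This section proves the following.

**Theorem 1.** *For every $\alpha\ge1$ there is an algorithm with the following guarantee, for every $\alpha$-smooth $\mu$ and every $f:X\to[0,1]$. Given $s\ge1$, $0<\epsilon,\delta\le1/4$ and the two oracles, it outputs a DNF $h$ with at most $\lceil s\ln(4/\epsilon)\rceil$ terms such that, with probability at least $1-\delta$,*
$$\mathrm{false}_+(h)\le\epsilon\qquad\text{and}\qquad\mathrm{false}_-(h)\le\mathrm{opt}_++\epsilon .$$
*Its queries are $O(\log(s/\epsilon))$-local, and its running time is*
$$\mathrm{poly}(n,1/\delta)\cdot(s/\epsilon)^{O(\sqrt{\log n}+\log\log(s/\epsilon))}.$$

Put $Q=\lceil s\ln(4/\epsilon)\rceil$, and let $k$ be the least integer such that
$$s\Big(\frac{\alpha}{1+\alpha}\Big)^k\le\frac\epsilon4\qquad\text{and}\qquad2^{-k}\le\frac{\epsilon}{4Q}.\tag{1}$$
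Then $2\le k=O(\log(s/\epsilon))$. We also fix $\zeta=(4\alpha)^{-k}/(2k)$.

### 3.1. Reduction to finding one term

A *term finder with success probability $p$* for a set $N\subseteq X$ is a randomized procedure that uses samples of $\mu$ and membership tests for $N$, and outputs a term. For every term $T$ with at most $k$ literals and $T\cap N=\emptyset$, its output must be, with probability at least $p$, a subterm $T'$ of $T$ with $\mu(N\cap T')\le2^{-k}$.

The set we use is defined by the membership oracle. A point $x$ belongs to $N$ if at least one of $\lceil2^k(n+\ln(4/\delta))\rceil$ queries at $x$ returns 0. These queries are made when $x$ is first tested, and the result is stored. In the analysis we may regard $N$ as drawn in advance.

**Lemma 1.** *Suppose we have a term finder for this set $N$, with success probability $p$ and expected running time at most $t$. Then a hypothesis as in Theorem 1 can be found in time $\mathrm{poly}(n,2^k,t,1/p,1/\delta)$. Queries are made only at points tested by the term finder.*

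**Proof.** Every term without false positives is disjoint from $N$. By a union bound over $X$, with probability at least $1-\delta/4$ the set $N$ contains every $x$ with $1-f(x)\ge2^{-k}$. In that case every term $T'$ satisfies
$$\mathrm{false}_+(T')\le\mu(N\cap T')+2^{-k}.$$

Let $\varphi$ attain $\mathrm{opt}_+$. Run the term finder $\lceil p^{-1}\ln(4s/\delta)\rceil$ times and list the outputs. With probability at least $1-\delta/4$, each term of $\varphi$ with at most $k$ literals has a subterm in the list whose false positive rate is at most $2\cdot2^{-k}$. Let $\psi$ be the disjunction of one such subterm for each of these terms. By (1), the longer terms of $\varphi$ have total mass at most $\epsilon/4$. Hence $\mathrm{false}_-(\psi)\le\mathrm{opt}_++\epsilon/4$.

Next draw $O(4^k(nQ+\log(1/\delta)))$ examples. There are at most $(3^n+1)^Q$ DNFs with at most $Q$ terms. By Hoeffding's bound, with probability at least $1-\delta/4$, both empirical error rates of all of them are accurate to within $2^{-k}$. Delete from the list the terms whose empirical false positive rate exceeds $3\cdot2^{-k}$. The terms of $\psi$ remain.

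Start with $h=0$. Then, $Q$ times, add to $h$ the remaining term (if any) that covers the most positive examples not yet covered. The result satisfies $\mathrm{false}_+(h)\le4Q2^{-k}\le\epsilon$.

If the empirical false negative rate of $h$ exceeds that of $\psi$ by $d>0$, then adding some term of $\psi$ lowers it by at least $d/s$. The final excess is therefore at most $(1-1/s)^Q\le\epsilon/4$, and
$$\mathrm{false}_-(h)\le\mathrm{false}_-(\psi)+\epsilon/4+2\cdot2^{-k}\le\mathrm{opt}_++\epsilon .$$
Finally, halt the algorithm if it exceeds $4/\delta$ times the bound on its expected running time. This adds at most $\delta/4$ to the failure probability. □

### 3.2. Catching variables of a term

In this subsection $T$ is a term with at most $k$ literals, and $V$ is its set of variables. The first lemma shows that sets avoiding $T$ expose some variables of $T$ on their boundary. If this happens rarely, then correspondingly many variables are exposed at once.

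**Lemma 2.** *Let $A_0,\dots,A_k\subseteq X$ be disjoint from $T$, with $\mu(A_0)\ge2^{-k}$. For $1\le j\le k$ define*
$$v_j(y)=\begin{cases}|\{i\in V: y\oplus i\in A_{j-1}\}|&\text{if }y\notin A_j,\\0&\text{otherwise.}\end{cases}$$
*Let $Z_1,\dots,Z_k$ be sets of mass at most $\zeta$. Then there are integers $1\le j\le v\le k$ such that*
$$\mu\{y\notin Z_j: v_j(y)=v\}\ge\tfrac12(8\alpha)^{-v}\mu(A_0).$$

**Proof.** For $x\in A_0$, choose a smallest set $S\subseteq V$ with $x\oplus S\notin A_{|S|}$. Such a set exists, because flipping the literals of $T$ that $x$ falsifies leads into $T$. It is nonempty, because $x\in A_0$.

Put $j=|S|$ and $y=x\oplus S$. For each $i\in S$, minimality gives $y\oplus i=x\oplus(S\setminus\{i\})\in A_{j-1}$. Thus $S$ is a subset of the set counted by $v_j(y)$. It follows that $v_j(y)\ge j$, and that a given pair $(j,y)$ arises from at most $2^{v_j(y)}$ points $x$. Each of these points has $\mu(x)\le\alpha^j\mu(y)$. Therefore
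$$\mu(A_0)\le\sum_{j=1}^k\ \sum_{y:\,v_j(y)\ge j}(2\alpha)^{v_j(y)}\mu(y).$$
The pairs with $y\in Z_j$ contribute at most $k\zeta(2\alpha)^k=2^{-k-1}\le\mu(A_0)/2$. If the conclusion failed, the other pairs would contribute at most
$$\tfrac12\mu(A_0)\sum_{v\ge1}v4^{-v}<\tfrac12\mu(A_0),$$
which is a contradiction. □

Algorithm FILTER (Fig. 1) constructs sets to which Lemma 2 applies, in such a way that few other variables are exposed. Here "few" is measured by a given distribution $\pi$ on the variables.

> **Algorithm FILTER**
>
> **input:** a distribution $\pi$ on the variables, $0<\theta<1$, samples of $\mu$, membership tests for $N$
>
> 1. Set $m=\lceil64(1+\alpha)k/\theta\rceil$. Draw lists $J_1,\dots,J_{2k}$, each of $m$ independent samples of $\pi$. They define $N_0=N$ and, for $1\le r\le2k$,
> $$N_r=N_{r-1}\cup\bigcup_{i\in J_r}(N_{r-1}\oplus i),\qquad U_r(y)=\begin{cases}\{i: y\oplus i\in N_{r-1}\}&\text{if }y\notin N_r,\\ \emptyset&\text{otherwise.}\end{cases}$$
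> 2. For $0\le r\le 2k$, let $\tilde a_r$ be the fraction of $200k2^k$ samples of $\mu$ that lie in $N_r$. Set $\hat a_r=\max\{2^{-k},\frac32\tilde a_r\}$. Choose $t$ maximizing $2^{-t}\hat a_t$.
> 3. Choose $j\in\{1,\dots,k\}$ with probability $2^{-j}$, and output $\emptyset$ with the remaining probability. Set $r=t+j$.
> 4. Draw $M=\lceil1/\hat a_r\rceil$ fresh samples $y^1,\dots,y^M$ of $\mu$. Set $U=\bigcup_bU_r(y^b)$.
> 5. **output** $U$ if $\pi(U)\le\theta$, and $\emptyset$ otherwise.

**Fig. 1.** Algorithm FILTER.

Since $\hat a_0\ge2^{-k}$ and $\hat a_t\le3/2$, we always have $t\le k$, so $r\le2k$. A membership test for $N_r$ takes at most $(m+1)^r$ tests for $N$. Thus FILTER runs in time $\mathrm{poly}(n)\,m^{O(k)}$, and tests only points within distance $2k$ of its samples. Write $a_r=\mu(N_r)$.

**Lemma 3.** *Suppose that $N\cap T=\emptyset$, $\mu(N)\ge2^{-k}$ and $\pi(V)\le1/(16km)$. With probability at least $1/2$ over steps 1 and 2, the following hold for all $r$:*

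1. *$N_r\cap T=\emptyset$;*
2. *$\mathbf E_{y\sim\mu}\,\pi(U_r(y))\le\theta a_r/8$;*
3. *$\mu\{y:\pi(U_r(y))>\theta/2\}\le\zeta$;*
4. *$a_r\le\hat a_r\le2a_r$.*

**Proof.** We show that each item fails with probability at most $1/8$.

*Item 1.* Some list meets $V$ with probability at most $2km\,\pi(V)\le1/8$. Flips outside $V$ cannot move a point into $T$.

*Item 2.* Let $N_{r,l}$ be the union of $N_{r-1}$ and its shifts by the first $l$ entries of $J_r$. Thus $N_{r,0}=N_{r-1}$ and $N_{r,m}=N_r$. Define
$$\gamma_{r,l}=\frac{\mathbf E_{i\sim\pi}\,\mu\big((N_{r-1}\oplus i)\setminus N_{r,l}\big)}{\mu(N_{r,l})}.$$
This quantity is non-increasing in $l$, and $\gamma_{r,m}=\mathbf E_y\pi(U_r(y))/a_r$.

The relative increase $\xi_{r,l}=\mu(N_{r,l+1})/\mu(N_{r,l})-1$ has conditional mean $\gamma_{r,l}$ given the earlier draws. By smoothness it lies in $[0,\alpha]$, so $\xi_{r,l}\le(1+\alpha)\ln(1+\xi_{r,l})$. The logarithms telescope, and we obtain
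$$m\sum_r\mathbf E\,\gamma_{r,m}\le\sum_r\sum_{l=0}^{m-1}\mathbf E\,\xi_{r,l}\le(1+\alpha)\,\mathbf E\ln\frac{a_{2k}}{a_0}\le(1+\alpha)k.$$
By Markov's inequality, some $\gamma_{r,m}$ exceeds $\theta/8$ with probability at most $8(1+\alpha)k/(m\theta)\le1/8$.

*Item 3.* Fix $y$ and $J_1,\dots,J_{r-1}$. If $\pi\{i:y\oplus i\in N_{r-1}\}>\theta/2$, then $y\notin N_r$ with probability at most $e^{-m\theta/2}$. The expected mass of the set in item 3 is therefore at most $e^{-32(1+\alpha)k}$. By Markov's inequality and a union bound, the failure probability is at most $2ke^{-32(1+\alpha)k}/\zeta\le1/8$.

*Item 4.* Since $a_r\ge2^{-k}$, the Chernoff bound gives $|\tilde a_r-a_r|\le a_r/3$ for all $r$, except with probability at most $2(2k+1)e^{-200k/27}\le1/8$. □

The important feature of the next lemma is that $B$ does not depend on $\theta$.

**Lemma 4.** *Let $B=512\alpha$. Under the assumptions of Lemma 3, the output $U$ of FILTER satisfies*
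$$\mathbf E\big[B^{|U\cap V|}\cdot\mathrm I(U\cap V\ne\emptyset)\big]\ge1.$$

**Proof.** Fix an outcome of steps 1 and 2 for which the four items of Lemma 3 hold. It suffices to show that the conditional expectation is at least 2.

Apply Lemma 2 with $A_j=N_{t+j}$ and $Z_j=\{y:\pi(U_{t+j}(y))>\theta/2\}$. We obtain $1\le j\le v\le k$ such that, for $r=t+j$, the set
$$Y=\{y:\ |U_r(y)\cap V|=v,\ \ \pi(U_r(y))\le\theta/2\}$$
has mass at least $\frac12(8\alpha)^{-v}a_t$. The choice of $t$ gives $\hat a_r\le2^j\hat a_t\le2^{j+1}a_t$. Hence
$$\mu(Y)\ge q:=2^{-j-2}(8\alpha)^{-v}\hat a_r .$$

Suppose step 3 chooses this $j$. For the analysis, *mark* each sample of step 4 that lies in $Y$, independently with probability $q/\mu(Y)$. Every sample is then marked with probability exactly $q$. Let $\mathcal E_b$ be the event that $y^b$ is the only marked sample and that $\sum_{b'\ne b}\pi(U_r(y^{b'}))\le\theta/2$.

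We have $M-1\le1/\hat a_r$. So some sample other than $y^b$ is marked with probability at most $q/\hat a_r\le1/64$. By items 2 and 4, the sum over $b'\neq b$ has mean at most $\theta/8$, so it exceeds $\theta/2$ with probability at most $1/4$. By independence, $\Pr[\mathcal E_b]\ge q/2$.

The events $\mathcal E_b$ are disjoint. On each of them the union passes the test in step 5 and contains at least $v$ variables of $V$. Including the probability of choosing $j$, we get
$$\Pr[|U\cap V|\ge v]\ge2^{-j}\cdot\frac{Mq}2\ge2^{-2j-3}(8\alpha)^{-v}\ge\frac{(32\alpha)^{-v}}8 .$$
The conditional expectation is therefore at least $16^v/8\ge2$. □

### 3.3. Positive-reliably learning DNF

Algorithm FIND-TERM (Fig. 2) raises the weights of the variables caught by FILTER until they can be guessed. Its parameters are
$$K=\big\lceil2^{\sqrt{\log n}}\,\big\rceil,\qquad L=\lfloor\log_K(3n)\rfloor,\qquad R=k(L+1)+1,\qquad\theta=\frac1{KR}.$$

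> **Algorithm FIND-TERM**
>
> Let $T'$ be the term with no literals, and set $w_i=1$ for every variable $i$.
>
> Repeat at most $R$ times, stopping early if $T'$ has $\min(k,n)$ literals. Let $\pi$ be the distribution on the free variables of $T'$ proportional to $w$. Do one of the following, each with probability $1/3$.
>
> - *Stop:* leave the loop.
> - *Guess:* draw $i\sim\pi$, and add $x_i$ or $\neg x_i$ to $T'$ with equal probability.
> - *Reweight:* run FILTER$(\pi,\theta)$ inside the subcube $T'$, with the set $N\cap T'$ and the distribution $\mu$ conditioned on $T'$. Multiply $w_i$ by $K$ for every $i$ in its output.
>
> **output** $T'$

**Fig. 2.** Algorithm FIND-TERM.

**Lemma 5.** *Let $\Lambda=\sqrt{\log n}+\log k$. For every $N\subseteq X$, FIND-TERM is a term finder with success probability $2^{-O(k\Lambda)}$ and expected running time $\mathrm{poly}(n)2^{O(k\Lambda)}$.*

**Proof.** We have $L=O(\sqrt{\log n})$ and $m=O(kKR)=2^{O(\Lambda)}$. There are at most $R$ calls to FILTER, and each of their samples costs at most $(1+\alpha)^k$ samples of $\mu$ in expectation. This gives the time bound.

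A round multiplies the total weight of the free variables by at most $1+K\theta=1+1/R$. Hence every weight stays below $3n$, and $\log_Kw_i\le L$ at all times.

Fix a term $T$ with at most $k$ literals that is disjoint from $N$, and let $H=16k^2m$. Consider a state in which $T'$ is a subterm of $T$. Let $g$ be the number of literals of $T$ missing from $T'$. Let
$$b=\sum_i(L-\log_Kw_i)\ge0,$$
where the sum is over all variables of $T$. We claim that if at least $b+g+1$ rounds remain, the algorithm succeeds from this state with probability at least
$$P(g,b)=\tfrac13(6H)^{-g}(3B)^{-b}.$$
We argue by induction on $b+g$. Let $V$ be the set of variables of $T$ that are still free.

- Suppose $\mu(N\cap T')\le2^{-k}$, which always holds when $g=0$. Then stopping succeeds, and the algorithm stops with probability at least $1/3$.
- Otherwise, suppose some $i\in V$ has $\pi(i)\ge1/H$. The algorithm adds the correct literal on $i$ with probability at least $1/(6H)$. It therefore succeeds with probability at least $P(g-1,b)/(6H)=P(g,b)$.
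- In the remaining case, $\pi(V)\le k/H=1/(16km)$ and $\mu(N\mid T')\ge2^{-k}$. So Lemma 4 applies inside $T'$, to the missing literals of $T$. Reweighting lowers $b$ by $v=|U\cap V|$. The success probability is at least
$$\tfrac13\,\mathbf E\big[\mathrm I(v\ge1)P(g,b-v)\big]=\tfrac13P(g,b)\,\mathbf E\big[\mathrm I(v\ge1)(3B)^v\big]\ge P(g,b).$$

This proves the claim. Initially $g\le k$ and $b\le kL$, so $R$ rounds suffice. The success probability is at least $P(k,kL)=2^{-O(k\Lambda)}$. □

**Proof of Theorem 1.** Combine Lemmas 1 and 5, and recall that $k=O(\log(s/\epsilon))$. All queries are made by FILTER, so they are $2k$-local. □

## 4. Full reliability

Following [13], a pair of classifiers $(c_+,c_-)$ defines a partial classifier. It predicts their common value when they agree, and "?" otherwise. Its error is the probability of a wrong prediction, and its accuracy is the probability of a correct one.

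**Corollary 1.** *Under the assumptions and within the time bound of Theorem 1, one can find, with probability at least $1-\delta$, a partial classifier $h$ with $\mathrm{err}(h)\le\epsilon$ and $\mathrm{acc}(h)\ge\mathrm{acc}(c_+,c_-)-\epsilon$. This holds for every $s$-term DNF $c_+$ with $\mathrm{false}_+(c_+)=0$ and every $s$-clause CNF $c_-$ with $\mathrm{false}_-(c_-)=0$. In particular, decision trees with $s$ leaves are fully-reliably learnable in this time.*

**Proof.** We use the argument of [13, Theorem 3]. Run Theorem 1 twice with parameters $\epsilon/4$ and $\delta/2$. Let $h_+$ be its output for $f$, and let $h_-$ be the negation of its output for $1-f$. For $h=(h_+,h_-)$ we have $\mathrm{err}(h)\le\mathrm{false}_+(h_+)+\mathrm{false}_-(h_-)\le\epsilon/2$. Moreover, $h$ is correct whenever both components are, so
$$1-\mathrm{acc}(h)\le\mathrm{err}(h_+)+\mathrm{err}(h_-)\le\mathrm{false}_-(c_+)+\mathrm{false}_+(c_-)+\epsilon=1-\mathrm{acc}(c_+,c_-)+\epsilon .\qquad\square$$

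## 5. Learning without noise

When $f$ is itself a DNF, there is no need to enlarge $N$, because its boundary is already small.

**Theorem 2.** *Suppose $f$ is an $s$-term DNF. Then a hypothesis as in Theorem 1 (now with $\mathrm{opt}_+=0$) can be found with 1-local queries in time $\mathrm{poly}(n,1/\delta)\cdot(s/\epsilon)^{O(\log\log(s/\epsilon))}$.*

We need a version of the satisfiability coding lemma [16] for smooth distributions.

**Lemma 6.** *Let $\mu$ be $\alpha$-smooth. Let $A\neq\emptyset$ be the solution set of a CNF with at most $w$ literals per clause, and let $\sigma(x)=|\{i:x\oplus i\notin A\}|$. Then*
$$\sum_{x\in A}\mu(x)\sigma(x)\le(1+\alpha)\,w\,\mu(A)\ln\frac1{\mu(A)}.$$

**Proof.** Generate a point one bit at a time, in a uniformly random order. Call the current variable *forced* if it occurs in a clause whose other literals have all been falsified. Set a forced variable so as to satisfy the first such clause. Draw any other variable from $\mu$, conditioned on the earlier bits.

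Fix $x\in A$ and an order, and let $F$ be the number of variables that are forced along $x$. The forced values agree with $x$, and each replaces a conditional probability of at most $\alpha/(1+\alpha)$ by 1. So $x$ is generated with probability at least $\mu(x)(1+1/\alpha)^F$.

If $x\oplus i\notin A$, then some clause is satisfied at $x$ only by its literal on $i$. Variable $i$ comes last in this clause with probability at least $1/w$. Thus $\mathbf E F\ge\sigma(x)/w$. Let $\bar\sigma$ be the mean of $\sigma$ under $\mu$ conditioned on $A$. Jensen's inequality gives
$$1\ge\sum_{x\in A}\mu(x)(1+1/\alpha)^{\sigma(x)/w}\ge\mu(A)(1+1/\alpha)^{\bar\sigma/w}.$$
Take logarithms and use $\ln(1+1/\alpha)\ge1/(1+\alpha)$. □

**Proof of Theorem 2.** Here $N=f^{-1}(0)$. By Lemma 1, it suffices to give a 1-local term finder with success probability $k^{-O(k)}$ and expected time $\mathrm{poly}(n)2^{O(k)}$.

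Since $s\le2^k$, we can choose $w=O(k)$ with $s(\frac\alpha{1+\alpha})^w(1+\alpha)^k\le\zeta$. Given the current term $T'$, let $\nu$ be $\mu$ conditioned on $T'$. For $y\in T'\setminus N$, let $U(y)$ be the set of free variables $i$ with $y\oplus i\in N$. Let
$$Y=\{y\in T'\setminus N:1\le|U(y)|\le w\}.$$

The term finder starts with no literals. In each round it stops with probability $1/2$, and otherwise does the following.

1. Draw $\lceil2(16\alpha)^k\rceil$ samples of $\nu$, and let $y$ be the first that lies in $Y$.
2. Choose $v\ge1$ with probability $2^{-v}$, and choose a uniformly random $v$-element subset of $U(y)$.
3. Add these variables to $T'$ with independent random signs.

It also stops if a step is impossible or would give $T'$ more than $k$ literals. The time and locality bounds are immediate.

Fix a term $T$ with at most $k$ literals that is disjoint from $N$. Suppose $T'$ is a subterm of $T$ with $\mu(N\cap T')>2^{-k}$, so that $a:=\nu(N)\ge2^{-k}$. Let $V$ be the set of free variables of $T$. Let $E$ be the set of points satisfying a term of $f$ with more than $w$ literals. By the choice of $w$, we have $\nu(E)\le\zeta\le a$.

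A point $y\notin N\cup E$ satisfies a term of $f$ with at most $w$ literals, so $|U(y)|\le w$. Apply Lemma 2 inside $T'$, with every $A_j$ equal to $N\cap T'$ and every $Z_j$ equal to $E\cap T'$. It gives $1\le v\le k$ such that
$$\nu\{y\in Y:|U(y)\cap V|=v\}\ge\tfrac12(8\alpha)^{-v}a.\tag{2}$$
In particular $\nu(Y)\ge\frac12(16\alpha)^{-k}$. So step 1 finds a point with probability at least $1/2$, and that point has distribution $\nu$ conditioned on $Y$.

Let $A$ be the set of points of $T'$ that satisfy no term of $f$ with at most $w$ literals. Then $N\cap T'\subseteq A\subseteq N\cup E$, so $a\le\nu(A)\le2a$. Each point of $Y\setminus E$ lies outside $A$ and has a neighbor in $A$. By smoothness and Lemma 6,
$$\nu(Y)\le\zeta+\alpha\sum_{x\in A}\nu(x)\sigma(x)\le a+2\alpha(1+\alpha)wka=O(k^2)\,a.\tag{3}$$

By (2) and (3), the round adds exactly $v$ literals of $T$ with probability at least
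$$\frac14\cdot\frac{(8\alpha)^{-v}}{O(k^2)}\cdot2^{-v}\cdot w^{-v}\cdot2^{-v}\ge k^{-Cv},$$
where $C$ depends only on $\alpha$. Along a sequence of such rounds the values of $v$ sum to at most $k$, and the sequence ends with $\mu(N\cap T')\le2^{-k}$. The finder then stops with probability at least $1/2$. Its success probability is thus at least $\frac12k^{-Ck}$. □

## 6. Hardness of agnostic learning

In the *noisy $\ell$-parity problem* one receives examples $(z,b)$, with $z$ uniform in $X$ and $b\in\{-1,1\}$. The task is to distinguish two cases. In the first, $b$ is a fair coin. In the second, there is an unknown set $S$ of size $\ell$ such that $b$ equals $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$ with probability $3/4$, independently for each example. For $\ell=\lceil\log n\rceil$ this problem is conjectured to need time $n^{\Omega(\log n)}$; see [17] for an algorithm with exponent about $0.8\ell$.

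**Theorem 3.** *Let $n$ be large, let $1\le\ell\le\sqrt n$, and let $\epsilon=0.4^\ell/30$. Suppose an algorithm with example and membership oracles agnostically learns conjunctions under every 9-smooth distribution, with excess error $\epsilon$ and failure probability $1/10$. Suppose that it and its hypothesis run in time $t\le2^{\sqrt n}$. Then the noisy $\ell$-parity problem can be solved with probability at least $2/3$ in time $\mathrm{poly}(n,t,2^\ell)$.*

**Proof.** Draw $M=\lceil400t/\epsilon^2\rceil=2^{O(\sqrt n)}$ examples $(z^a,b^a)$. Let $\mu$ choose $a$ uniformly and flip each bit of $z^a$ independently with probability $1/10$. This is a mixture of 9-smooth distributions, so it is 9-smooth.

Partition $X$ into cells according to the nearest $z^a$, breaking ties by index. Let $F=b^a$ on the cell of $z^a$, and let $f=(1+F)/2$. Both oracles can be simulated, and each call reads one label $b^a$. Run the learner to obtain $h$. Estimate $\rho=\mathbf E_\mu[F(2h-1)]$ to within $\epsilon$ with probability $0.99$, and answer "parity" if the estimate is at least $4\epsilon$.

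Let $\kappa=e^{-n/50}$. By Hoeffding's bound, except with probability $M^2\kappa=o(1)$, the points $z^a$ are at pairwise distance at least $0.4n$. Assume this. A sample of $\mu$ then leaves the cell of the point that generated it with probability at most $\kappa$. In particular, each cell has mass at most $1/M+\kappa\le2/M$.

Suppose the labels are fair coins. The cells whose labels the learner reads contribute at most $2t/M\le\epsilon$ to $\rho$. Given the points $z^a$ and the run of the learner, the other labels are independent fair coins. Their contribution has mean zero and variance at most $4/M$. By Chebyshev's inequality, $\rho\le2\epsilon$ with probability at least $0.99$.

Now suppose the labels are a noisy parity. By Chebyshev's inequality, with probability at least $0.98$ we have both $\frac1M\sum_ab^a\chi_S(z^a)\ge0.4$ and $|\frac1M\sum_ab^a|\le\epsilon/2$. In that case
$$\mathbf E_\mu[F\chi_S]\ge0.4\cdot0.8^\ell-2\kappa\ge0.8^\ell/3\qquad\text{and}\qquad|\mathbf E_\mu F|\le\epsilon/2+2\kappa\le\epsilon .$$
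The $2^\ell$ conjunctions $c$ that fix exactly the variables in $S$ partition $X$. Hence $\sum_c|\mathbf E[Fc]|\ge0.8^\ell/3$ and $\sum_c\mathbf E[Fc]\ge-\epsilon$. Adding these inequalities shows that some $c$ has
$$2\,\mathbf E[Fc]\ge2^{-\ell}(0.8^\ell/3-\epsilon)\ge9\epsilon .$$
So $\mathbf E[F(2c-1)]\ge8\epsilon$, which means $\mathrm{err}(c)\le\frac12-4\epsilon$. With probability at least $9/10$ the learner achieves $\mathrm{err}(h)\le\frac12-3\epsilon$, and then $\rho\ge6\epsilon$. □

Under the conjecture, every agnostic learner for conjunctions over this family of distributions therefore takes time $n^{\Omega(\log n)}$ at some inverse polynomial accuracy. At that accuracy, Theorem 1 reliably learns disjunctions of polynomially many conjunctions in time $n^{O(\sqrt{\log n})}$.
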